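\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}\newcommand{\cE}{\mathcal E}
\newcommand{\bG}{\mathbf G}\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}\newcommand{\one}{\mathbf 1}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Side-Observations on Changing Networks:\\ The Exact Regret Constant and the Foresight Needed to Attain It}
\author{Claude}
\date{Autonomous unpublished manuscript}

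\begin{document}
\maketitle

\begin{abstract}
We study stochastic multi-armed bandits in which a bipartite graph determines the unknowns that each action reveals. For a fixed graph, Buccapatnam, Liu, Eryilmaz and Shroff gave policies whose regret is within a multiplicative factor of an asymptotic lower bound, and they asked what happens when the graph is known but changes with time. We remove both the factor and the restriction to a fixed graph. 1) For an arbitrary sequence of graphs, we determine the smallest value of $\limsup_T R(T)/\log T$ among uniformly good policies, and we give one policy that attains it. The distributions may be nonparametric, the rewards nonlinear, and the optimal action non-unique. 2) We determine how far ahead the graphs must be known. If at time $t$ they are known up to time $h(t)$, then the optimal constant is always attainable if and only if $\log h(t)/t\to\infty$. For instances with a unique optimal action, the condition is $\log h(t)/\log t\to\infty$. Below these thresholds the loss can be linear in the network size. 3) For static, periodic and Markovian graph sequences, no foresight is needed.
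\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-armed bandit (MAB) problem, a decision maker repeatedly chooses among actions with unknown reward distributions and tries to keep the regret, the shortfall relative to the best action, small. When there are many actions, this is only practical if one action teaches something about the others. \citet{BLES} describe such side-observations by a bipartite graph between actions and independent unknowns, called base-arms. Their main result is a pair of policies with regret $O(\sum_j z^*_j\log T)$, where $z^*$ is a minimum fractional hitting set of the graph. This matches their lower bound up to a factor that does not depend on the network, provided that the gaps, the divergences and the number of optimal actions are treated as constants.

The observation structure of a real network seldom stays fixed. In routing, the links that can be measured from a path depend on which monitors are running. In a social network, the friends who react to a promotion depend on who is online. \citet{BLES} end by asking for the lower bound, and for matching policies, when the graph is known but varies with time.

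Time variation turns exploration into an inventory problem. By every time $t$, a good policy must hold about $\log t$ units of evidence against each competing hypothesis. Evidence keeps, but its price changes with the graph, and a favorable graph may last for only a few rounds. The policy must decide what to buy early while it is still learning the prices. Our contributions are the following.
\begin{itemize}
\item For every graph sequence $\bG$ and instance $\nu$, we give a lower bound $C(\nu,\bG)$ on the coefficient of $\log T$ (Proposition~\ref{prop:lb}). Our main result is that the Rolling-LP policy attains it with factor one (Proposition~\ref{prop:main}). Nothing is assumed about the sequence, the gaps or the number of optimal actions.
\item We find the exact amount of advance knowledge that this requires. It is superpolynomial when the optimal action is unique and superexponential in general. With less, every uniformly good policy has a coefficient proportional to the number of base-arms on some sequence for which $C(\nu,\bG)$ is bounded (Proposition~\ref{prop:foresight}).
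\item When the graphs that recur do so frequently, $C(\nu,\bG)$ is the value of a linear program (LP) in finitely many variables, and the Count-LP policy attains it without seeing the future (Proposition~\ref{prop:count}).
\end{itemize}
Our results concern the leading term of the regret. We do not claim finite-time optimality or computational efficiency.

\section{Related Work}\label{sec:related}
\citet{LR} found the optimal coefficient of $\log T$ for classical bandits, \citet{GL} did so for structured problems, and \citet{HT} attained it for arbitrary bounded rewards. Side-observations on a graph were introduced by \citet{MS} and studied with stochastic rewards by \citet{Caron}.

For a \emph{fixed} observation structure, the factor in \citet{BLES} can be removed in many models. LP-based policies for side-observations appear in \citet{WGS}, \citet{Li} and \citet{Ats}. General policies that attain the Graves--Lai constant are given by \citet{CMP}, \citet{DM} and \citet{WF}, for a unique optimal action and under regularity conditions on the model. \citet{MMZ} obtain finite-time bounds for fixed graphs and list evolving graphs as an open question. In all these works, the law of what an action reveals is the same in every round.

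For \emph{arbitrary} graph sequences, the logarithmic bounds that we know of are those of \citet{Cohen} and \citet{Rouyer} and their variants. They are stated in terms of independence numbers, which can exceed the optimal constant by a factor linear in the network size, even on a fixed star. \citet{Hao} attain the optimal constant for linear bandits with i.i.d.\ contexts. Closest to our question, \citet{GM} let extra observations arrive at arbitrary times, independently of the actions. They find the minimax rate up to constants and show that it is attainable without knowing the arrivals in advance. Our observations depend on the action taken, we obtain the exact constant at each instance, and advance knowledge turns out to be indispensable.

We use several known ideas. The lower bound is the usual change of measure, in the form given by \citet{GMS}. Estimating the instance, solving its exploration program and guarding the result with a test goes back to \citet{GL}; see also \citet{LS} and \citet{DM}. Exploration with LP weights at rate $1/t$ is from \citet{BLES}, and the squaring schedule is from \citet{AO}. Averaging overlapping finite-horizon plans is an idea of \citet{Lin} from online optimization. The new steps are to show that a single sequence of actions can meet the evidence requirements of all horizons at optimal cost, to coordinate tied actions by the occurrence counts of the graphs, and to establish the two foresight thresholds.

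\section{Problem Formulation}\label{sec:model}
There are base-arms $\cN=\{1,\dots,N\}$ and actions $\cK=\{1,\dots,K\}$. The outcome $X_i(t)$ of base-arm $i$ lies in a compact metric space $\mathcal X_i$ and has law $\nu_i$. Outcomes are independent across base-arms and rounds. The \emph{instance} $\nu=(\nu_i)_i$ belongs to a known, weakly closed, and therefore compact, set $\cP$. The model is \emph{unrestricted} if $\cP$ contains all tuples of laws.

Action $j$ earns $f_j((X_i(t))_{i\in\cK_j})\in[0,1]$. The functions $f_j$ are known and continuous, and the nonempty sets $\cK_j$ cover $\cN$. Continuity is automatic for finite alphabets, and it holds in the routing and social network examples of \citet{BLES}, whose upper bounds require only boundedness. The mean reward $\mu_j(\nu)$ is continuous in $\nu$. At the true instance, write $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $\cO$ and $\cU$ be the sets of optimal and suboptimal actions. We may assume $\cU\ne\emptyset$, and we put $\Dm=\min_{j\in\cU}\Delta_j$.

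\medskip\noindent{\bf Side-observation model:} A graph $G$ assigns to each action a set $V_j(G)$ with $\cK_j\subseteq V_j(G)\subseteq\cN$. Let $\cG$ be the finite set of all graphs, and let $\bG=(G_1,G_2,\dots)$ be any deterministic sequence in $\cG$. Playing $j$ in round $t$ reveals $X_i(t)$ for all $i\in V_j(G_t)$. A constant sequence gives the model of \citet{BLES}. The \emph{occurrence number} of round $t$ is $o_t=|\{s\le t:G_s=G_t\}|$.

\medskip\noindent{\bf Foresight:} Let $h$ be nondecreasing, with $t\le h(t)\le\infty$. A policy has \emph{foresight $h$} if its action $\phi(t)$ depends only on its past actions and observations, its internal randomness, and the graphs $G_s$ with $s\le h(t)$. Thus $h(t)=t$ means no foresight, and $h=\infty$ means that the sequence is known.

\medskip\noindent{\bf Objective:} The regret is $R_\nu(T)=\bE_\nu\sum_{t\le T}\Delta_{\phi(t)}$. A policy is \emph{uniformly good} for $\bG$ if $R_\nu(T)=o(T^a)$ for all $a>0$ and $\nu\in\cP$. Among such policies we minimize $\limsup_T R_\nu(T)/\log T$, that is, the constant in a bound of the form $c\log T+O(1)$.

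Throughout, $|v|$ denotes the $\ell_1$ norm of a vector, $\min\emptyset=\infty$, and $\infty\cdot0=0$. Constants in $O(\cdot)$ may depend on the model and the instance.

\section{Regret Lower Bound for Changing Networks}\label{sec:lb}
Let $D$ be the Kullback--Leibler divergence. For $A\subseteq\cK$ let $F(A)=\bigcup_{j\in A}\cK_j$, and write $F=F(\cO)$. The instances that must be ruled out are
\[
\cB=\Big\{\sigma\in\cP:\ \sigma_i=\nu_i\ \ \forall i\in F,\quad \sum_iD(\nu_i\|\sigma_i)<\infty,\quad \max_{k\in\cU}\mu_k(\sigma)>\mu^*\Big\}.
\]
Some action's mean differs by at least $\Dm$ between $\nu$ and $\sigma\in\cB$, so Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\sum_iD(\nu_i\|\sigma_i)\ge2\Dm^2\qquad(\sigma\in\cB).
\end{equation}
The evidence against $\sigma$ from playing $j$ in graph $G$ is $\iota^\sigma_j(G)=\sum_{i\in V_j(G)}D(\nu_i\|\sigma_i)$.

A \emph{plan} is a sequence $x=(x_t)_{t\ge1}$ of probability vectors on $\cK$. Let $C=C(\nu,\bG)$ be the value of the following program over plans:
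\begin{align*}
P_1:\quad \inf\ &\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\ip{\Delta}{x_t},\\
\text{subject to: }&\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\ip{\iota^\sigma(G_t)}{x_t}\ge1,\quad\forall\sigma\in\cB.
\end{align*}
A plan that satisfies the constraints is called \emph{feasible}. The sum in the constraint equals $\sum_iW^x_i(T)D(\nu_i\|\sigma_i)$, where
\[
W_i^x(T)=\sum_{t\le T}\ \sum_{j:\,i\in V_j(G_t)}x_{t,j}
\]
is the planned number of observations of base-arm $i$. By \eqref{eq:pinsker}, it is feasible to explore uniformly with probability $\min\{1,K/(2\Dm^2t)\}$ and to play optimally otherwise. Hence $C<\infty$.

\begin{proposition}\label{prop:lb}
If a policy is uniformly good for $\bG$, then the plan $x_{t,j}=\bP_\nu(\phi(t)=j)$ is feasible. Consequently, whatever its foresight,
\[
\limsup_{T\to\infty}\frac{R_\nu(T)}{\log T}\ge C(\nu,\bG).
\]
\end{proposition}
\begin{proof}
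Fix $\sigma\in\cB$, and let $E$ be the event that more than half of the first $T$ actions lie in $\cO$. Every action of $\cO$ is suboptimal under $\sigma$. Markov's inequality therefore gives $\bP_\nu(E)\to1$ and $\bP_\sigma(E)=o(T^{a-1})$ for every $a>0$. By the chain rule, $\sum_{t\le T}\ip{\iota^\sigma(G_t)}{x_t}$ is the divergence between the laws of the history under $\nu$ and $\sigma$. By data processing, it is at least $\bP_\nu(E)\log(1/\bP_\sigma(E))-\log2\ge(1-o(1))\log T$. Finally, $R_\nu(T)=\sum_{t\le T}\ip\Delta{x_t}$.
\end{proof}

For the upper bounds we use one condition, which takes the place of the continuity and denseness assumptions of \citet{LR} and \citet{BLES}. Define $\bar\cB$ as $\cB$, with $\ge\mu^*$ in place of $>\mu^*$.

\begin{assumption}[Regularity at $\nu$]\label{as:reg}
For every $\sigma\in\bar\cB$ and $\epsilon>0$, there is $\sigma'\in\cB$ with $D(\nu_i\|\sigma_i')\le(1+\epsilon)D(\nu_i\|\sigma_i)$ for all $i$.
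\end{assumption}

\begin{proposition}\label{prop:reg}
In the unrestricted model, Assumption~\ref{as:reg} holds at every instance, for all reward functions.
\end{proposition}
\begin{proof}[Proof (Sketch)]
Along mixtures of the individual laws, a mean reward is a multi-affine polynomial, and a nonconstant one has no local maximum. The full proof is in Appendix~\ref{app:reg}.
\end{proof}
In particular, no assumption is needed for Bernoulli base-arms or for arbitrary laws on $[0,1]$.

\section{The Audit Procedure}\label{sec:audit}
Both of our policies propose a distribution $x_t$ in each round and pass it through a common safeguard.

\medskip\noindent{\bf Blocks and estimates:} Let $\tau_b=2^{2^b}$. Block $b$ consists of the rounds $\tau_b\le t<\tau_{b+1}$, with rounds $1,2,3$ added to block $1$. Write $b(t)$ for the block of $t$. Let $Y_{i,1},Y_{i,2},\dots$ be the successive observations of base-arm $i$. Let $M_i(t)$ be their number before round $t$, and $\hat\nu_i(t)$ their empirical law. Let $\hat\mu_j(t)$ be the average of $f_j((Y_{i,r})_{i\in\cK_j})$ over $r\le\min_{i\in\cK_j}M_i(t)$. The apparently optimal actions are
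\[
A_t=\{j:\hat\mu_j(t)\ge\max_a\hat\mu_a(t)-1/b(t)\},
\]
and $u_t$ is the uniform distribution on $A_t$. For $t\le K+2$, we instead put $A_t=\cK$ and $x_t=u_t$.

\medskip\noindent{\bf The test:} For each $i$, fix a dense sequence $(\psi_{i,r})_{r\ge1}$ of continuous functions on $\mathcal X_i$. By inserting zeros, arrange that $\psi_{i,1}=0$ and $\sup|\psi_{i,r}|\le r$. For laws $p,q$ on $\mathcal X_i$, set
\[
D_m(p\|q)=\max_{r\le m}\Big\{\int\psi_{i,r}\,dp-\log\int e^{\psi_{i,r}}\,dq\Big\}.
\]
This function is nonnegative and continuous. The Donsker--Varadhan formula \citep[Lemma 1.4.3]{DE} states that $D(p\|q)$ is the supremum of the expression in braces over all continuous functions. Hence $D_m\uparrow D$.

Let $\Lambda(A)$ be the compact set of $\sigma\in\cP$ under which some action outside $A$ is optimal. With $b=b(t)$, define
\[
Z_t=\min_{\sigma\in\Lambda(A_t)}\sum_iM_i(t)D_b(\hat\nu_i(t)\|\sigma_i),\qquad
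\beta_t=\log t+2\log\log t+N\log b.
\]
To \emph{sweep} is to play the next action of the cycle $1,\dots,K,1,\dots$, whose pointer moves only on sweeps. Round $t$ is \emph{forced} if $t\le K+2$ or $t=2^{r^2}$ for an integer $r$.

\begin{algorithm}[ht]
\caption{Audit procedure}\label{alg:audit}
\begin{algorithmic}
\STATE {\bf Input:} proposals $x_t$, each determined before round $t$ is played.
\FOR{each round $t$}
\STATE If $t$ is forced, sweep. Otherwise toss a coin with probability $1/b(t)$ of heads.
\STATE {\bf Heads (audit):} sweep if $Z_t\le\beta_t$, and otherwise play an action drawn from $u_t$.
\STATE {\bf Tails:} play an action drawn from $x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:audit}
For all proposals, all $\bG$ and all $\nu\in\cP$, Algorithm~\ref{alg:audit} satisfies
\[
R_\nu(T)\le\bE\sum_{t\le T}\sum_{j\notin A_t}\Delta_jx_{t,j}+O(\log T).
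\]
If Assumption~\ref{as:reg} holds and the random plan $(x_t)$ is almost surely feasible, then the last term is $o(\log T)$.
\end{proposition}
\begin{proof}[Proof (Sketch)]
While $A_t$ contains a suboptimal action, audits sample the action that is misjudged. Audits are rare enough to leave a feasible plan essentially intact, and $\epsilon\log t$ sweeps on top of such a plan suffice to pass the test. The full proof is in Appendix~\ref{app:audit}.
\end{proof}

To compute proposals, we use the following empirical prices and constraints. Let $\hat\Delta_j(t)=\max_a\hat\mu_a(t)-\hat\mu_j(t)$ for $j\notin A_t$, and $\hat\Delta_j(t)=0$ for $j\in A_t$. For $w\in[0,\infty)^N$ and $b=b(t)$, let
\begin{equation}\label{eq:Ihat}
\hat I_t(w)=\min_{\sigma\in\Lambda(A_t)}\sum_i\tilde w_iD_b(\hat\nu_i(t)\|\sigma_i),\qquad
\tilde w_i=\begin{cases}b,&i\in F(A_t),\\ \min\{w_i,b\},&i\notin F(A_t).\end{cases}
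\end{equation}
This function is concave and continuous, or identically infinite. The empirical programs below are therefore convex, with compact feasible sets. We always take the minimizer of least Euclidean norm.

\section{Count-LP Policy}\label{sec:count}
Let $\cG_\infty$ be the set of graphs that occur infinitely often. Call $\bG$ \emph{recurrent} if each of them occurs $t^{1-o(1)}$ times in the first $t$ rounds. Constant and periodic sequences are recurrent, as is almost every trajectory of a finite Markov chain on graphs. Let $\cB_0$ consist of those $\sigma\in\cB$ with $\iota^\sigma_j(G)=0$ for all $j\in\cO$ and $G\in\cG_\infty$. Consider the LP
\begin{align*}
P_2:\quad\inf_{z\ge0}\ &\sum_{G\in\cG_\infty}\sum_{j\in\cU}\Delta_jz_{G,j},\\
\text{subject to: }&\sum_{G\in\cG_\infty}\sum_{j\in\cU}\iota^\sigma_j(G)z_{G,j}\ge1,\quad\forall\sigma\in\cB_0.
\end{align*}
For a constant sequence, this is the Graves--Lai program. Algorithm~\ref{alg:count} follows the $\epsilon_t$-greedy-LP policy of \citet{BLES}, with learned weights and with time replaced by the occurrence number. We write $w_i(z)=\sum_G\sum_{j:i\in V_j(G)}z_{G,j}$, and we extend $z$ by zero where it is undefined.

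\begin{algorithm}[ht]
\caption{Count-LP policy}\label{alg:count}
\begin{algorithmic}
\STATE {\bf Planning, in round $\tau_l$:} Let $\cG_l$ be the set of graphs seen at least $l$ times. Minimize $\sum_{G,j}\hat\Delta_j(\tau_l)z_{G,j}$ over $z\in[0,l]^{\cG_l\times\cK}$ subject to $\hat I_{\tau_l}(w(z))\ge1$. Obtain $z^l$ by setting the entries with $j\in A_{\tau_l}$ to zero. If $\tau_l\le K+2$ or the program is infeasible, let $z^l=0$.
\STATE {\bf Action selection, in round $t$:} Let $b=b(t)$ and $\bar z^b=\frac1b\sum_{l\le b}z^l$. Put $p_{t,j}=\bar z^b_{G_t,j}/o_t$ if $o_t\ge Kb$, and $p_t=0$ otherwise. Pass $x_t=p_t+(1-|p_t|)u_t$ to Algorithm~\ref{alg:audit}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:count}
Count-LP uses no foresight and is uniformly good for every sequence. Suppose that $\bG$ is recurrent and Assumption~\ref{as:reg} holds. Then $C(\nu,\bG)$ is the value of $P_2$, every uniformly good policy has $\liminf_TR_\nu(T)/\log T\ge C(\nu,\bG)$, and Count-LP satisfies $R_\nu(T)/\log T\to C(\nu,\bG)$.
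\end{proposition}
\begin{proof}[Proof (Sketch)]
Over the occurrences of a recurring graph, $1/o_t$ sums to $(1+o(1))\log T$. The solutions $z^l$ need not converge, but their averages move slowly, which is enough. The full proof is in Appendix~\ref{app:count}.
\end{proof}

\begin{remark}
For a fixed graph, let $z^*$ minimize $\sum_jz_j$ subject to $z\ge0$ and $w_i(z)\ge1$ for all $i$. By \eqref{eq:pinsker}, $z^*/(2\Dm^2)$ is feasible for $P_2$, so $C\le\sum_j\Delta_jz_j^*/(2\Dm^2)$. The coefficient that \citet{BLES} prove for $\epsilon_t$-greedy-LP is at least eight times this upper bound, and their policy needs a lower bound on $\Dm$ as input.
\end{remark}

\section{Rolling-LP Policy}\label{sec:rolling}
For a general sequence, the order of the graphs matters. Rolling-LP solves a finite-horizon version of $P_1$ at planning rounds $\theta_1<\theta_2<\cdots$. It has two modes:
\begin{itemize}
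\item \emph{short mode}, which requires $\log h(t)/\log t\to\infty$ and uses $\theta_l=\tau_l$;
\item \emph{long mode}, which requires $\log h(t)/t\to\infty$ and uses $\theta_l=2^l$.
\end{itemize}
In both modes, $2^{-l}\log h(\theta_l)\to\infty$. Let $d_l$ be the largest integer $d\in[0,l]$ such that $\tau_{r+d+1}\le h(\theta_r)$ for all $r\ge l$, or $0$ if there is none. Then $d_l$ is nondecreasing and tends to infinity. The horizon $H_l=\tau_{l+d_l+1}$ is at most $h(\theta_l)$ for all large $l$.

Let $m_l=b(\theta_l)$. The $l$-th program has as variables a number $\kappa\in[0,m_l]$ and probability vectors $y_1,\dots,y_{H_l}$:
\begin{align*}
P_3(l):\quad\min\ &\kappa,\\
\text{subject to: }&\sum_{s\le t}\ip{\hat\Delta(\theta_l)}{y_s}\le\kappa\log t,\quad
\hat I_{\theta_l}\Big(\frac{W^y(t)}{\log t}\Big)\ge1,\quad\forall t\in[\tau_l,H_l].
\end{align*}
It plans as though it could start again from round $1$. Split its solution as $y_t=p^l_t+q^l_t$, where the \emph{paid part} $p^l_t$ is supported outside $A_{\theta_l}$ and the \emph{free part} $q^l_t$ is supported on $A_{\theta_l}$. If $\theta_l\le K+2$, or $H_l>h(\theta_l)$, or the program is infeasible, let $p^l_t=0$ and $q^l_t=u_{\theta_l}$.

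The newest plan may rely on past purchases that were never made, so we phase plans in and out gradually. Let
\[
Q_b=\{l\le b:l+d_l\ge b\},\qquad n_b=|Q_b|,\qquad
\bar p^b_t=\frac1{n_b}\sum_{l\in Q_b}p^l_t,\qquad \bar q^b_t=\frac1{n_b}\sum_{l\in Q_b}q^l_t.
\]
These averages are defined for all $t\le\tau_{b+1}$, and they are known in round $\theta_b$.

\begin{algorithm}[ht]
\caption{Rolling-LP policy}\label{alg:rolling}
\begin{algorithmic}
\STATE {\bf Planning, in round $\theta_l$:} Compute $p^l$ and $q^l$.
\STATE {\bf Action selection, in round $t$:} Let $p_t=\bar p_t^{b(t)}$, and pass the following $x_t$ to Algorithm~\ref{alg:audit}.
\STATE \quad{\bf Short mode:} $x_t=p_t+(1-|p_t|)u_t$.
\STATE \quad{\bf Long mode:} Let $c=c(t)=\max\{b(t),\lfloor\log_2o_t\rfloor\}$ and $\eta_c=n_c^{-1/4}$. Let $\pi_t=\bar q^c_t/|\bar q^c_t|$ if $\bar q_t^c$ is nonzero and supported on $A_t$, and $\pi_t=u_t$ otherwise. Set
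\[x_t=p_t+(1-|p_t|)\big((1-\eta_c)\pi_t+\eta_cu_t\big).\]
\end{algorithmic}
\end{algorithm}

In long mode $\theta_{c(t)}\le t$, so the required plans are available. The reason for the index $c(t)$ is that $n$ free observations matter at times near $e^n$. The choice among tied actions at the $n$-th occurrence of a graph is therefore left to the plans responsible for those times.

\begin{proposition}[Main result]\label{prop:main}
In either mode, Rolling-LP has foresight $h$ and is uniformly good for every sequence. Let $\bG$ be any sequence, and let $\nu$ satisfy Assumption~\ref{as:reg}. In long mode,
\[
\limsup_{T\to\infty}\frac{R_\nu(T)}{\log T}=C(\nu,\bG).
\]
The same holds in short mode if $\nu$ has a unique optimal action.
\end{proposition}
\begin{proof}[Proof (Sketch)]
Each late plan is nearly feasible and nearly optimal on its window, and so is the average of the plans in $Q_b$. Successive averages differ by $O(1/n_b)$, while $\log t$ doubles from block to block. The paid proposals actually made thus differ from those of the current average by $o(\log T)$ in total. A second argument, on the scale of occurrence numbers, handles the free parts. The full proof is in Appendix~\ref{app:main}.
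\end{proof}

\section{Necessity of Foresight}\label{sec:foresight}
Neither growth condition can be weakened. This is so already in the \emph{Bernoulli graph model}: the unrestricted model with $\cK=\cN$, $\mathcal X_i=\{0,1\}$, $\cK_j=\{j\}$ and $f_j(x)=x$. An undirected graph on the actions specifies the observations, with each action revealing itself and its neighbors. In our examples every mean is either $1/4$ or $\mu^*\in(1/4,1)$. We write $\delta=\mu^*-1/4$, and $J$ for the divergence of Bernoulli$(1/4)$ from Bernoulli$(\mu^*)$.

\begin{proposition}\label{prop:foresight}
Let $\lambda\ge1$ and $n\ge1$, and consider the Bernoulli graph model with $N=8n+9$. In each case below, there is an instance $\nu$ such that every policy with foresight $h$ that is uniformly good for all sequences has
\[
\limsup_{T\to\infty}\frac{R_\nu(T)}{\log T}\ge\frac{5n}{8}\cdot\frac\delta J
\]
on some sequence $\bG$ with the stated value of $C(\nu,\bG)$.
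\begin{enumerate}
\item[(a)] If $\liminf_t\log h(t)/\log t<\lambda$: the optimal action is unique, $\mu^*=1/2$, and $C(\nu,\bG)\le16\lambda\delta/J$.
\item[(b)] If $\liminf_t\log h(t)/t<\lambda$: there are nine optimal actions, $\mu^*$ depends only on $\lambda$, and $C(\nu,\bG)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof (Sketch)]
During a short burst, any one of eight groups of $n$ base-arms can be observed with a single action. Later, beyond the policy's view, all groups but one become free to observe. The policy cannot know which group to stock up on. The full proof is in Appendix~\ref{app:foresight}.
\end{proof}

Without any side-observations, the optimal constant for these instances is at most $8(n+1)\delta/J$ \citep{LR}. Insufficient foresight can thus reduce the benefit of the network to a constant factor. Combining Propositions~\ref{prop:lb}, \ref{prop:reg}, \ref{prop:main} and~\ref{prop:foresight} gives the following characterization.

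\begin{corollary}\label{cor:main}
Call a policy \emph{optimal at $\nu$} if, for every sequence $\bG$, it is uniformly good and attains $C(\nu,\bG)$.
\begin{enumerate}
\item Every unrestricted model has a policy with foresight $h$ that is optimal at all instances if and only if $\log h(t)/t\to\infty$.
\item Every unrestricted model has a policy with foresight $h$ that is optimal at all instances with a unique optimal action if and only if $\log h(t)/\log t\to\infty$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}
\subsection{A Fixed Graph}
Take three unrestricted Bernoulli base-arms with means $0.7$, $0.2$ and $0.2$. Take two actions with rewards $X_1$ and $(X_2+X_3)/2$, and let $V_j=\cK_j$. The lower-bound LP of \citet{BLES} changes one base-arm at a time. No such change makes the second action optimal, so that LP gives no positive bound. In $P_2$, convexity shows that the binding alternatives move both means to $0.7$. Hence $C=1/(4\,\mathrm{kl}(0.2,0.7))>0$, where $\mathrm{kl}$ is the Bernoulli divergence.

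\subsection{An Intermittent Hub}
In the Bernoulli graph model, take a root of mean $1/2$, and a hub and $n$ leaves of mean $1/4$. The root is always adjacent to the hub. The hub is adjacent to the leaves only in the rounds $(t_r/2,t_r]$, where $t_r=2^{\lambda^r}$ for an integer $\lambda\ge2$. Then
\[
C=\min\{n,\lambda\}\,\delta/J.
\]
The constant thus depends on the timing, although the same two graphs recur for every $\lambda$.

For the upper bound, either play the leaves directly, or play the hub in burst $r$ until its total count is $\lceil\log t_{r+1}/J\rceil$. For the lower bound, take a feasible plan with objective $\kappa\delta/J<\infty$. Let $s_r=\log t_r/J$. Up to round $t_r$, let $y_r$ be the plan's mass on the hub, and $a_rs_r$ its average mass on a leaf. The objective gives $y_r+na_rs_r\le(\kappa+o(1))s_r$. Feasibility at time $t_{r+1}/2$ gives $y_r+a_{r+1}\lambda s_r\ge(1-o(1))\lambda s_r$. Hence
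\[
\kappa+o(1)\ge\max\{na_r,\ na_r+\lambda(1-a_{r+1})\}.
\]
Average over $r$, and let $a$ be a limit point of the averages of the bounded sequence $(a_r)$. We obtain $\kappa\ge\max\{na,\,na+\lambda(1-a)\}\ge\min\{n,\lambda\}$.

\section{Summary}
We determined the optimal coefficient of $\log T$ for bandits with side-observations on an arbitrary sequence of bipartite graphs, and the foresight that is necessary and sufficient to attain it. The lower-order terms of our policies vanish slowly, and the programs $P_3(l)$ are large. Finite-time guarantees and efficient implementations for natural classes of sequences remain open.

\appendix
\bigskip\noindent The proofs below use Lemmas~\ref{lem:acc}--\ref{lem:margin} and the notation $L_b$, $\cE_b$, $b_0$ and $\Psi_m$ from Appendix~\ref{app:supp}, which can be read first.

\section{Proof of Proposition~\ref{prop:reg}}\label{app:reg}
If $\sigma\in\cB$, take $\sigma'=\sigma$. Otherwise $\mu_k(\sigma)=\mu^*$ for some $k\in\cU$. The set $S=\{i:\sigma_i\ne\nu_i\}$ is nonempty and disjoint from $F$. For $i\in S$ we have $\nu_i\ll\sigma_i$. Let $\xi_i$ be $\nu_i$ conditioned on $\{d\nu_i/d\sigma_i\le L\}$, and let $\xi_i=\nu_i$ for $i\notin S$. As $L\to\infty$, $\xi_i\to\nu_i$ in total variation. Fix $L\ge1$ so large that $\xi_i\le2L\sigma_i$ for $i\in S$ and $\mu_k(\xi)<\mu^*$.

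For $a\in\mathbb R^S$, put $\sigma^a_i=(1-a_i)\sigma_i+a_i\xi_i$ on $S$, and leave the other coordinates unchanged. If $|a_i|\le1/(4L)$, then $\sigma_i^a$ is a probability measure and $\sigma^a_i\ge(1-2L|a_i|)\sigma_i$. Therefore
\begin{equation}\label{eq:mix}
D(\nu_i\|\sigma_i^a)\le D(\nu_i\|\sigma_i)-\log(1-2L|a_i|).
\end{equation}
The integral of $f_k$ against the product of the $\sigma_i^a$ is a polynomial in $a$. It is affine in each coordinate, and hence harmonic. It equals $\mu^*$ at $0$ and $\mu_k(\xi)<\mu^*$ at $\one$, so it is not constant on any open set. By the strong maximum principle, there are $a$ arbitrarily close to $0$ with $\mu_k(\sigma^a)>\mu^*$. For these $a$ we have $\sigma^a\in\cB$. Since $D(\nu_i\|\sigma_i)>0$ on $S$, \eqref{eq:mix} gives the claim. \qed

\section{Proof of Proposition~\ref{prop:audit}}\label{app:audit}
Let $U(t)$ be the number of sweeps before round $t$. Any $K$ successive sweeps observe every base-arm, so $\min_iM_i(t)\ge\lfloor U(t)/K\rfloor$. An action outside $A_t$ is played only by a sweep or by a draw from $x_t$. Hence
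\begin{equation}\label{eq:decomp}
R_\nu(T)\le\bE\sum_{t\le T}\sum_{j\notin A_t}\Delta_jx_{t,j}+\sum_{t\le T\text{ unforced}}\bP(A_t\not\subseteq\cO)+\bE U(T+1).
\end{equation}

\medskip\noindent{\bf Step 1: the middle term is $O(b(T))=o(\log T)$.}
Let $L=L_{b_0}$. Call $j$ \emph{misjudged} in round $t>K+2$ if $|\hat\mu_j(t)-\mu_j|>\Dm/4$. This implies $\min_{i\in\cK_j}M_i(t)\le L$. In that case $j$ has been played at most $L$ times, and $U(t)<K(L+1)$. Call a round \emph{productive} if it plays a misjudged action, or if it sweeps while some action is misjudged. There are at most $2K(L+1)$ productive rounds.

Consider an unforced round with $b(t)\ge b_0$, in which \eqref{eq:valid} holds and $A_t$ contains some $k\in\cU$. Take $j\in\cO$. Since $\hat\mu_k(t)\ge\hat\mu_j(t)-\Dm/4$, one of $j$ and $k$ is misjudged. If $Z_t\le\beta_t$, an audit sweeps and is productive. If $Z_t>\beta_t$, then \eqref{eq:valid} shows that $\nu\notin\Lambda(A_t)$. Thus $\cO\subseteq A_t$, and an audit plays each of $j$ and $k$ with probability at least $1/K$.

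In both cases, the round is productive with conditional probability at least $1/(Kb(t))$. The expected number of such rounds up to $T$ is therefore at most $2K^2b(T)(\bE L+1)$. By Lemma~\ref{lem:valid}, the expected number of rounds in which \eqref{eq:valid} fails is finite.

\medskip\noindent{\bf Step 2: a bound on the sweeps.}
By Lemma~\ref{lem:acc}(iii) and Lemma~\ref{lem:margin}(i), every accurate round beyond a deterministic time has $Z_t\ge\gamma\min_iM_i(t)$. An unforced sweep in a late round $t\le T$ thus requires $\lfloor U(t)/K\rfloor\le L_{b(T)}+\beta_T/\gamma$. There are $O(\sqrt{\log T})$ forced rounds. So for a deterministic constant $c_1$ and all $T\ge3$,
\begin{equation}\label{eq:dom}
U(T)\le KL_{b(T)}+c_1\log T.
\end{equation}
Since $\bE L_{b(T)}=O((\log\log T)^{13})$, the first claim follows.

\medskip\noindent{\bf Step 3: feasible proposals.}
We use L\'evy's extension of the Borel--Cantelli lemma \citep[Section 12.15]{Wil}. It states that, for adapted events whose conditional probabilities have infinite sum, the number that occur by time $t$ is almost surely asymptotic to the sum of those probabilities up to $t$.

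Almost surely $\cE_b$ holds for all large $b$. Then all late rounds are accurate and have $A_t=\cO$, and \eqref{eq:dom} gives $U(t)=O(\log t)$. In an unforced round, base-arm $i$ is observed through the proposal with conditional probability $(1-1/b(t))\sum_{j:i\in V_j(G_t)}x_{t,j}$. Adding the observations from sweeps, we get, almost surely,
\begin{equation}\label{eq:counts}
M_i(t)\ge(1-o(1))W^x_i(t)+U(t)/K-o(\log t).
\end{equation}
We may suppose that the draw from $u_t$ is made in every audit, whether or not it is used. Each $j\in\cO$ is then drawn $\Omega(t/b(t))$ times before round $t$, and at most $U(t)$ of these draws are unused. Hence $M_i(t)/\log t\to\infty$ for all $i\in F$.

Fix an outcome with these properties for which $x$ is feasible, and fix $\epsilon>0$. Suppose that infinitely many rounds have both $U(t)\ge\epsilon\log t$ and $Z_t\le\beta_t$. By \eqref{eq:counts}, Lemma~\ref{lem:margin}(ii) applies to $M(t)/\log t$ along these rounds, with $\eta=\epsilon/K$. Together with Lemma~\ref{lem:acc}(iii), it gives $\liminf Z_t/\log t>1$ along them. This contradicts $\beta_t/\log t\to1$.

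Late unforced sweeps therefore occur only when $U(t)<\epsilon\log t$. As $\epsilon$ is arbitrary, $U(T)/\log T\to0$ almost surely. By \eqref{eq:dom}, $(U(T)-KL_{b(T)})^+/\log T$ is bounded by $c_1$. Dominated convergence gives $\bE U(T)=o(\log T)$, and \eqref{eq:decomp} completes the proof. \qed

\section{Proof of Proposition~\ref{prop:count}}\label{app:count}
For every sequence, $\sum_{t\le T}|p_t|\le Kb(T)|\cG|(1+\log T)$. Proposition~\ref{prop:audit} then shows that the policy is uniformly good. Now let $\bG$ be recurrent, and let $C_0$ be the value of $P_2$.

\medskip\noindent{\bf Lower bound.}
Let $x$ be a feasible plan for which $\liminf_T\sum_{t\le T}\ip\Delta{x_t}/\log T$ is finite. Along a subsequence attaining this liminf, the quantities $\sum_{t\le T:G_t=G}x_{t,j}/\log T$ with $j\in\cU$ are bounded. Any limit point is feasible for $P_2$, because optimal actions and transient graphs give only $O(1)$ evidence against a fixed $\sigma\in\cB_0$. So the liminf is at least $C_0$. Thus $C\ge C_0$, and by Proposition~\ref{prop:lb} every uniformly good policy has $\liminf_TR_\nu(T)/\log T\ge C_0$. It remains to show that Count-LP has $\limsup_TR_\nu(T)/\log T\le C_0$, which also yields $C\le C_0$.

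\medskip\noindent{\bf The solutions $z^l$.}
For large $l$ we have $\cG_l=\cG_\infty$. Fix $\epsilon>0$ and a feasible point $z$ of $P_2$ with cost at most $C_0+\epsilon$. Put $v_i=\infty$ if an optimal action observes $i$ in some graph of $\cG_\infty$, and $v_i=w_i(z)$ otherwise. Then $v$ is sufficient.

Let $z'$ equal $z+\epsilon$ on suboptimal actions and $l$ on optimal ones. As $l\to\infty$, the weights $\tilde w$ obtained from $w(z')$ in \eqref{eq:Ihat}, with $A_t=\cO$, tend to a vector that is at least $v+\epsilon\one$ and is infinite on $F$. By Lemmas~\ref{lem:acc}(iii) and~\ref{lem:margin}(ii), $z'$ is feasible for the empirical program on $\cE_l$, for all large $l$. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:acc}(ii) and (iv) give deterministic numbers $\epsilon_l\to0$ such that, on $\cE_l$ and for large $l$,
\begin{equation}\label{eq:zl}
\sum_{G,j}\Delta_jz^l_{G,j}\le C_0+\epsilon_l,\qquad \sum_{G,j}\iota_j^\sigma(G)z^l_{G,j}\ge1-\epsilon_l\quad\forall\sigma\in\cB_0.
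\end{equation}
On this event $z^l$ is supported on $\cU$. Off it, the entries of $z^l$ are at most $l$, and $l\,\bP(\cE_l^c)\to0$. So $|z^l|$ is bounded, both almost surely and in mean. It follows that $|\bar z^{b+1}-\bar z^b|=O(1/b)$ in both senses.

\medskip\noindent{\bf Cost and feasibility.}
By recurrence, $o_t\ge Kb(t)$ for large $t$, and $\sum_{t\le T:G_t=G}1/o_t=(1+o(1))\log T$ for $G\in\cG_\infty$. Let $T$ lie in block $b$. By telescoping, replacing $\bar z^{b(t)}$ with $\bar z^b$ in all rounds $t\le T$ changes the vectors $p_t$ by a total of at most $\sum_{c<b}|\bar z^{c+1}-\bar z^c|\,O(2^c)=o(2^b)$. Hence
\[
\sum_{t\le T:\,G_t=G}p_{t,j}=\bar z^b_{G,j}\log T+o(\log T),
\]
almost surely and in mean. By \eqref{eq:zl}, $\bE\sum_{t\le T}\ip\Delta{p_t}\le(C_0+o(1))\log T$, and almost surely $x$ satisfies the constraints of $P_1$ for all $\sigma\in\cB_0$. Against $\sigma\in\cB\setminus\cB_0$, the terms $(1-|p_t|)u_t$ supply $T^{1-o(1)}$ evidence, since $A_t=\cO$ eventually. So $x$ is almost surely feasible, and Proposition~\ref{prop:audit} applies. \qed

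\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
A program is solved only if $H_l\le h(\theta_l)$, so the policy has foresight $h$. Define
\[
\rho_l=\max_{\tau_l\le t\le H_l}\frac1{\log t}\sum_{s\le t}|p^l_s|.
\]
Since $\hat\Delta_j(\theta_l)>1/m_l$ outside $A_{\theta_l}$ and $\kappa\le m_l$, we always have $\rho_l\le m_l^2\le l^2$. Therefore
\[
\sum_{t\le T}|p_t|\le\sum_{b\le b(T)}b^2\log\tau_{b+1}=O(b(T)^2\log T).
\]
All the mass of $x_t$ outside $A_t$ comes from $p_t$, so the policy is uniformly good by Proposition~\ref{prop:audit}. By Propositions~\ref{prop:lb} and~\ref{prop:audit}, it now suffices to prove that $\bE\sum_{t\le T}\ip\Delta{p_t}\le(C+o(1))\log T$ and that $x$ is almost surely feasible.

\medskip\noindent{\bf Step 1: the individual plans.}
We claim that there are deterministic numbers $\epsilon_l\to0$ such that, for large $l$ and on $\cE_{m_l}$,
\begin{equation}\label{eq:plan}
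\sum_{s\le t}\ip\Delta{p^l_s}\le(C+\epsilon_l)\log t,\qquad
\sum_{s\le t}\ip{\iota^\sigma(G_s)}{p^l_s+q^l_s}\ge(1-\epsilon_l)\log t
\end{equation}
for all $t\in[\tau_l,H_l]$ and $\sigma\in\cB$.

Fix $\epsilon\in(0,1)$ and a feasible plan $x^\circ$ with objective below $C+\epsilon$. Let $y_t=(1-\epsilon/t)x^\circ_t+\epsilon\one/(Kt)$. Then
\[
W_i^y(t)\ge(1-o(1))W_i^{x^\circ}(t)+(\epsilon/K)\log t-O(1).
\]
Choose any times $t_l\in[\tau_l,H_l]$, and form weights $\tilde w^l$ from $W^y(t_l)/\log t_l$ as in \eqref{eq:Ihat}, with $A_t=\cO$ and $b=m_l$. Since $m_l\to\infty$, Lemma~\ref{lem:margin}(ii) applies with $\eta=\epsilon/K$ and gives $\liminf_l\Psi_{m_l}(\tilde w^l)>1$. Take the $t_l$ that minimize $\Psi_{m_l}(\tilde w^l)$, and use Lemma~\ref{lem:acc}(iii). For large $l$ and on $\cE_{m_l}$, we find that $y$ satisfies all the evidence constraints of $P_3(l)$.

By Lemma~\ref{lem:acc}(ii), for large $l$ it also satisfies the cost constraints with $\kappa=C+3\epsilon\le m_l$. So $P_3(l)$ is feasible with value at most $C+3\epsilon$. Apply Lemma~\ref{lem:acc}(ii) and (iv) to its minimizer. This gives \eqref{eq:plan} with coefficients $(C+3\epsilon)/(1-1/m_l)$ and $1-N/m_l$. Letting $\epsilon$ decrease slowly with $l$ proves the claim.

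On $\cE_{m_l}$ with $l$ large, $p^l$ is supported on $\cU$, so $\rho_l\le(C+\epsilon_l)/\Dm$. Also $m_l^2\,\bP(\cE_{m_l}^c)\to0$. Consequently,
\begin{equation}\label{eq:rho}
\sup_l\rho_l<\infty\ \text{a.s.},\qquad\sup_l\bE\rho_l<\infty,\qquad
\limsup_{l\to\infty}\max_{\tau_l\le t\le H_l}\frac{\bE\sum_{s\le t}\ip\Delta{p_s^l}}{\log t}\le C.
\end{equation}

\medskip\noindent{\bf Step 2: drift and cost.}
The map $l\mapsto l+d_l$ is strictly increasing. Thus $Q_{b+1}$ arises from $Q_b$ by adding $b+1$ and removing at most one element, and $n_{b+1}\in\{n_b,n_b+1\}$. Moreover, $n_b\to\infty$ and $\min Q_b\to\infty$. The uniform distributions $\alpha^b$ on $Q_b$ satisfy
\begin{equation}\label{eq:alpha}
|\alpha^{b+1}-\alpha^b|\le2/n_b.
\end{equation}
Let $\Gamma_b=\sum_{t<\tau_{b+1}}|p_t-\bar p^b_t|$. For $l\in Q_c\cup Q_{c+1}$ we have $\tau_{c+1}\in[\tau_l,H_l]$. Telescoping therefore gives
\[
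\Gamma_b\le\sum_{c<b}\ \sum_{t<\tau_{c+1}}|\bar p_t^{c+1}-\bar p_t^c|
\le\sum_{c<b}\log\tau_{c+1}\sum_l|\alpha^{c+1}_l-\alpha^c_l|\,\rho_l.
\]
By \eqref{eq:rho} and \eqref{eq:alpha}, $\Gamma_b=O(\sum_{c<b}2^c/n_c)=o(2^b)$, almost surely and in mean.

From now on, $T\to\infty$ and $b=b(T)$, so that $2^b\le\log_2T<2^{b+1}$. We have $T\in[\tau_l,H_l]$ for all $l\in Q_b$. By \eqref{eq:rho},
\[
\bE\sum_{t\le T}\ip\Delta{p_t}\le\bE\sum_{t\le T}\ip\Delta{\bar p^b_t}+\bE\Gamma_b\le(C+o(1))\log T.
\]

\medskip\noindent{\bf Step 3: feasibility in short mode.}
Fix an outcome on which $\cE_m$ holds for all large $m$; constants may now depend on it. Then $A_t=\cO$ for large $t$, and $\bar q^c$ is supported on $\cO$ for large $c$. Fix any $\sigma\in\cB$, and write $\iota_t=\iota^\sigma(G_t)$. These vectors are bounded. In either mode, averaging \eqref{eq:plan} over $Q_b$ gives
\begin{equation}\label{eq:avg}
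\sum_{t\le T}\ip{\iota_t}{\bar p^b_t+\bar q^b_t}\ge(1-o(1))\log T.
\end{equation}
If $\cO$ is a singleton, then $\bar q^b_t=(1-|\bar p_t^b|)u_t$ for large $b$ and $t$. In short mode, it follows that $|x_t-\bar p^b_t-\bar q^b_t|\le2|p_t-\bar p^b_t|$. Replacing $\bar p_t^b+\bar q_t^b$ by $x_t$ in \eqref{eq:avg} thus changes the sum by $O(1+\Gamma_b)=o(\log T)$. So $x$ is feasible.

\medskip\noindent{\bf Step 4: feasibility in long mode.}
Keep the outcome and $\sigma$ fixed, and let $k=\lfloor\frac12\log_2n_b\rfloor$. Then $k\to\infty$, $2^k=\Theta(\sqrt{n_b})$ and $n_{b\pm k}/n_b\to1$. Call a graph $G$ \emph{useful} if $\iota_j^\sigma(G)>0$ for some $j\in\cO$. For each $T$ there are two cases.

\emph{Case 1: some useful graph occurs at least $2^{b+k}$ times by round $T$.} At its first $2^{b+k}$ occurrences we have $c(t)\le b+k$, so $\eta_{c(t)}\ge n_{b+k}^{-1/4}$. By \eqref{eq:rho}, $\sum_{t\le T}|p_t|=O(2^b)$. In these rounds, the terms $(1-|p_t|)\eta_{c(t)}u_t$ therefore contribute evidence at least
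\[
\Omega\big(n_{b+k}^{-1/4}(2^{b+k}-O(2^b))\big)=\Omega(n_b^{1/4}2^b).
\]
This exceeds $\log T$ when $T$ is large.

\emph{Case 2: every useful graph occurs fewer than $2^{b+k}$ times by round $T$.} Put $q_t=(1-|p_t|)\pi_t$. For large $t$, with $c=c(t)\ge b(t)$, the vector $\pi_t$ is supported on $\cO$ and satisfies $|\bar q^c_t|\pi_t=\bar q^c_t$. Using $|\bar p^b_t|+|\bar q^b_t|=1$, we obtain
\begin{equation}\label{eq:free}
|q_t-\bar q^b_t|\le\big|1-|p_t|-|\bar q_t^c|\big|+|\bar q^c_t-\bar q^b_t|\le|p_t-\bar p^b_t|+2|\bar q^c_t-\bar q^b_t|.
\end{equation}
We divide the rounds $t\le T$, apart from a fixed number of initial ones, into three classes.
\begin{itemize}
\item If $G_t$ is not useful, then $\ip{\iota_t}{q_t}=\ip{\iota_t}{\bar q^b_t}=0$.
\item At most $|\cG|2^{b-k}$ rounds have a useful graph and $o_t<2^{b-k}$.
\item The remaining rounds number at most $|\cG|2^{b+k}$ and have $|c(t)-b|\le k$. For them, \eqref{eq:alpha} gives $|\bar q_t^{c(t)}-\bar q^b_t|\le2k/n_{b-k}$.
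\end{itemize}
Summing over these classes and using \eqref{eq:free},
\[
\sum_{t\le T}\big|\ip{\iota_t}{p_t+q_t-\bar p^b_t-\bar q^b_t}\big|=O\Big(1+\Gamma_b+2^{b-k}+\frac{k2^{b+k}}{n_b}\Big)=o(\log T).
\]
Finally, $x_t\ge(1-\eta_{c(t)})(p_t+q_t)$ coordinatewise, and $\eta_{c(t)}\to0$. With \eqref{eq:avg}, this gives $\sum_{t\le T}\ip{\iota_t}{x_t}\ge(1-o(1))\log T$.

The two cases together show that $x$ is feasible. \qed

\section{Proof of Proposition~\ref{prop:foresight}}\label{app:foresight}
\noindent{\bf The instance.}
There are a root of mean $\mu^*$, eight hubs, and eight groups of $n$ leaves of mean $1/4$. In case (a), the hubs have mean $1/4$, $\mu^*=1/2$, and $\ell(t)=\lambda\log t$. In case (b), the hubs have mean $\mu^*$, which is chosen so that $J=64\lambda$, and $\ell(t)=\lambda t$.

In both cases, $h(t)\le e^{\ell(t)}$ for infinitely many $t$. Choose such times $t_1<t_2<\cdots$, and put
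\[
\ell_r=\ell(t_r),\qquad s_r=\lceil\ell_r/J\rceil,\qquad T_r=\lfloor e^{8\ell_r}\rfloor,\qquad T_0=0.
\]
Take each $t_r$ so large that $16s_r\le t_r/2$ and $T_{r-1}\le(\log t_r)/r$. Note that $\log t_r\le\ell_r$.

\medskip\noindent{\bf The sequence.}
The root is always adjacent to all the hubs. Given $g_1,g_2,\ldots\in\{1,\dots,8\}$, the other edges in the rounds $T_{r-1}<t\le T_r$ are as follows.
\begin{enumerate}
\item For $t\le t_r-16s_r$, the root is adjacent to all leaves if $t\ge2$ and $\lfloor\log t/J\rfloor>\lfloor\log(t-1)/J\rfloor$. Otherwise there are no other edges.
\item In the \emph{burst} $t_r-16s_r<t\le t_r$, hub $g$ is adjacent to all of group $g$, for each $g$.
\item For $t_r<t\le e^{\ell_r}$, there are no other edges.
\item For $e^{\ell_r}<t\le T_r$, the root is adjacent to all leaves outside group $g_r$.
\end{enumerate}

\noindent{\bf The bound on $C$.}
Consider the plan that plays the root outside the bursts. In burst $r$, it plays hub $g_r$ for $9s_r$ rounds and every other hub for $s_r$ rounds. After this burst, every leaf has at least $\ell_r/J$ observations, and those of group $g_r$ have at least $\log T_r/J$. The other leaves are observed in every round of part 4. For large $r$, part 1 of the next phase keeps every count at least $\lfloor\log t/J\rfloor$, and $\log t$ grows by at most $\log2$ during the next burst. So every leaf has at least $\log t/J-O(1)$ observations at all times $t$, while every hub has $\Omega(t)$.

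Each $\sigma\in\cB$ has divergence at least $J$ at some leaf or hub, so the plan is feasible. In case (b) it costs nothing. In case (a), from the start of burst $r$ until the start of the next, its cumulative cost is at most $\delta(16s_r+T_{r-1})$, and $\log T\ge\log(t_r/2)$. Hence $C\le16\lambda\delta/J$.

\medskip\noindent{\bf The bound on the regret.}
Since $h(t_r)\le e^{\ell_r}$, the law of the policy's first $t_r$ actions depends only on $g_1,\dots,g_{r-1}$. Choose $g_r$ inductively to be a hub whose expected number of plays in burst $r$ is at most $2s_r$. The policy is uniformly good for the resulting sequence.

Apply Proposition~\ref{prop:lb} to alternatives that raise the mean of a single leaf to just above $\mu^*$. It shows that the expected number of observations of each leaf by round $T_r$ is at least $(8-o(1))\ell_r/J$. For a leaf in group $g_r$, the expected number obtained without playing that leaf is at most
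\[
T_{r-1}+\log t_r/J+2s_r\le(3+o(1))\ell_r/J.
\]
Each of these $n$ leaves is therefore played at least $(5-o(1))\ell_r/J$ times in expectation. Each play costs $\delta$, and $\log T_r\le8\ell_r$, so the claim follows. \qed

\section{Supplementary Material}\label{app:supp}
The base-arms are independent, and each action is chosen before the current outcomes are seen. We may therefore generate the process from independent i.i.d.\ sequences $(Y_{i,r})_{r\ge1}$, revealing the next entry of sequence $i$ whenever base-arm $i$ is observed.

Consider the averages over $r\le n$ of $f_j((Y_{i,r})_{i\in\cK_j})$ for $j\in\cK$, and of $\psi_{i,s}(Y_{i,r})$ for $i\in\cN$ and $s\le b$. Let $L_b$ be the largest $n$ for which one of them differs from its mean by more than $b^{-2}$, with $L_b=0$ if there is no such $n$. The sequence $L_b$ is nondecreasing. Call a round $t>K+2$ \emph{accurate} if $\min_iM_i(t)>L_{b(t)}$. Define
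\[
\cE_b=\{L_b<\lfloor(2^{b/2}-1)/K\rfloor\},\qquad b_0=\lceil4/\Dm\rceil,
\]
and the deterministic function
\[
\Psi_m(w)=\min_{\sigma\in\Lambda(\cO)}\sum_iw_i\big(D_m(\nu_i\|\sigma_i)-m^{-2}\big)^+.
\]
It is nondecreasing and positively homogeneous in $w$.

\begin{lemma}\label{lem:acc}
We have $\bE L_b=O(b^{13})$ and $\bP(\cE_b^c)=O(2^{-b})$. For large $b$, every round of block $b$ is accurate on $\cE_b$. In an accurate round $t$ with $b=b(t)\ge b_0$:
\begin{enumerate}
\item[(i)] $A_t=\cO$;
\item[(ii)] $|\hat\Delta_j(t)-\Delta_j|\le\Delta_j/b$ for all $j$;
\item[(iii)] $Z_t\ge\Psi_b(M(t))$ and $\hat I_t(w)\ge\Psi_b(\tilde w)$;
\item[(iv)] if $\hat I_t(w)\ge1$, then $\sum_iw_iD(\nu_i\|\sigma_i)\ge1-N/b$ for all $\sigma\in\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a deviation at sample size $n$ has probability at most $2(K+N)be^{-n/(2b^6)}$. Summing gives $\bP(L_b\ge n)\le8(K+N)b^7e^{-n/(2b^6)}$, which yields both estimates. For $b\ge2$, at least $2^{b/2}-1$ forced sweeps precede block $b$, which gives the statement about $\cE_b$.

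In an accurate round, every empirical gap is within $2b^{-2}$ of the true gap. Since $\Dm\ge4/b$ and $b\ge4$, (i) and (ii) follow. Also, $|D_b(\hat\nu_i(t)\|\sigma_i)-D_b(\nu_i\|\sigma_i)|\le b^{-2}$ for all $\sigma$, which gives (iii). For (iv), note that $\cB\subseteq\Lambda(\cO)$. Hence for $\sigma\in\cB$,
\[
1\le\sum_i\tilde w_i\big(D(\nu_i\|\sigma_i)+b^{-2}\big)\le\sum_iw_iD(\nu_i\|\sigma_i)+N/b.
\]
The last step uses $\tilde w_i\le b$ for all $i$, $\tilde w_i\le w_i$ off $F$, and $\sigma_i=\nu_i$ on $F$.
\end{proof}

\begin{lemma}\label{lem:valid}
For $t>K+2$, with probability at least $1-1/(t\log^2t)$,
\begin{equation}\label{eq:valid}
\sum_iM_i(t)D_{b(t)}(\hat\nu_i(t)\|\nu_i)\le\beta_t.
\end{equation}
\end{lemma}
\begin{proof}
The left side is the maximum, over the $b(t)^N$ choices of $r_1,\dots,r_N\le b(t)$, of
\[
\sum_{s<t}\ \sum_{i\in V_{\phi(s)}(G_s)}\Big(\psi_{i,r_i}(X_i(s))-\log\int e^{\psi_{i,r_i}}\,d\nu_i\Big).
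\]
For each choice, the exponential of this sum is a martingale with mean one. Markov's inequality and a union bound give failure probability at most $b(t)^Ne^{-\beta_t}=1/(t\log^2t)$.
\end{proof}

Call $v\in[0,\infty]^N$ \emph{sufficient} if $\sum_iv_iD(\nu_i\|\sigma_i)\ge1$ for all $\sigma\in\cB$. If $x$ is feasible, then every limit point of $W^x(t)/\log t$ in $[0,\infty]^N$ is sufficient. The constraints of $P_1$ hold for each alternative separately, at no specified rate. The next lemma shows that a small margin makes them uniform.

\begin{lemma}\label{lem:margin}
(i) There is $\gamma>0$ such that $\Psi_m(\one)\ge\gamma$ for all large $m$.

(ii) Let Assumption~\ref{as:reg} hold, let $\eta>0$, and let $m_n\to\infty$. Let $w^n\in[0,\infty)^N$ be such that every limit point $w\in[0,\infty]^N$ is infinite on $F$ and satisfies $w\ge v+\eta\one$ for some sufficient $v$. Then
\[
\liminf_{n\to\infty}\Psi_{m_n}(w^n)\ge1+2\eta\Dm^2.
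\]
\end{lemma}
\begin{proof}
(i) The open sets $\{\sigma:\sum_iD_r(\nu_i\|\sigma_i)>1/r\}$ increase with $r$. They cover the compact set $\Lambda(\cO)$, because $\nu\notin\Lambda(\cO)$. So one of them contains it. For that $r$ and all $m\ge r$, we have $\Psi_m(\one)\ge1/r-Nm^{-2}$.

(ii) Let $\zeta$ be the liminf, and suppose that it is finite. Pass to a subsequence attaining it along which $w^n\to w$ and the minimizers converge to some $\sigma\in\Lambda(\cO)$. For fixed $m$, the continuity of $D_m$ and the inequality $D_{m_n}\ge D_m$ for large $n$ give
\[
\zeta\ge\sum_i\min\{w_i,m\}D_m(\nu_i\|\sigma_i).
\]
Letting $m\to\infty$ gives $\zeta\ge\sum_iw_iD(\nu_i\|\sigma_i)$. Since $w_i\ge\eta$, all these divergences are finite. Since $w$ is infinite on $F$, we have $\sigma_i=\nu_i$ there. The actions of $\cO$ thus have mean $\mu^*$ under $\sigma$, and some action of $\cU$ is optimal under $\sigma$. Hence $\sigma\in\bar\cB$.

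For $\epsilon>0$, take $\sigma'\in\cB$ from Assumption~\ref{as:reg}. By the sufficiency of $v$ and \eqref{eq:pinsker},
\[
(1+\epsilon)\zeta\ge\sum_i(v_i+\eta)D(\nu_i\|\sigma'_i)\ge1+2\eta\Dm^2.
\]
Let $\epsilon\to0$.
\end{proof}

\end{document}
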